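# Bond composition of stable set polytopes and gears along arbitrary edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Galluccio, Gentile and Ventura described the stable set polytope of the graph obtained by replacing a *simplicial* edge $e$ of a graph $H$ with a gear. We remove the hypothesis on the edge. For every edge $e$ we list all the facets, without redundancy and without computer assistance, from those of the three graphs in which $e$ is deleted, subdivided once and subdivided twice.

This rests on a theorem about *bonds*, in which two arbitrary graphs are linked by any number of complete joins. The pattern of a bond records clique and adjacency conditions on the joined sets, and determines an integer $\delta$. Every facet combines at most $\delta+1$ inequalities of two polytopes associated with the sides. This number is best possible for every pattern with $\delta\ge1$. The facet coefficients on one side, outside the joined sets and up to scaling, are guaranteed to come from a finite list independent of the other side if and only if $\delta\le1$. This covers 2-bonds with just one clique in each join, and excludes general 2-bonds and 3-clique-bonds.

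*Key words:* stable set polytope, graph composition, 2-join, facets.

## 1. Introduction

A *stable set* of a graph $G=(V_G,E_G)$ is a set of nodes containing no edge. The incidence vectors of the stable sets are the vertices of the *stable set polytope* $STAB(G)$. A linear description of this polytope turns the search for a stable set of maximum weight into a linear program. One way to find such a description is to cut $G$ into two parts and to compose the inequalities of smaller polytopes.

Composition theorems are known for clique cutsets and substitution (Chvátal [4]), joins (Cunningham [7]), amalgams (Burlet and Fonlupt [3]), two-node cutsets (Barahona and Mahjoub [2]), and cutsets inducing a clique minus an edge (McClosky and Hicks [13]). Faenza, Oriolo and Stauffer [8] treat compositions of strips whose ends are cliques.

The *gear composition* [9] replaces an edge $e=v_1v_2$ of a graph $H$ with a fixed graph $B$ on eight nodes. Galluccio, Gentile and Ventura [10, Theorem 3.1] describe the resulting polytope when $e$ is *simplicial*, that is, when $N(v_1)\setminus\{v_2\}$ and $N(v_2)\setminus\{v_1\}$ are nonempty cliques. Part of their proof is a computer enumeration. They later extended the result to *2-clique-bonds* [11], where two graphs are linked by two complete joins and all four joined sets are cliques. These two theorems are the closest earlier results.

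Here we allow any number of joins between arbitrary sets, and we determine how far theorems of this kind extend. To each pattern of joins we assign an *order* $\delta$, and prove the following.

- Every facet combines at most $\delta+1$ inequalities from the two sides. For every pattern with $\delta\ge 1$, this number cannot be lowered (Theorem 3.1).
- The coefficients inside one side are always inherited from a finite list, independent of the other side, exactly when $\delta\le1$ (Theorem 3.1). In particular, one clique in each join suffices in the setting of [11]. This property fails for general 2-bonds, for cuts with three edges, and for every type of node cutset not covered by [4, 13].
- The gear composition along *any* edge has an explicit irredundant description (Theorem 4.1). For simplicial edges it gives the theorem of [10], now with a proof by hand.

Our starting point, Lemma 2.3, is a variant of the extended formulation by records of Conforti, Gerards and Pashkovich [5]. It is an instance of Margot's gluing principle [12, 6], and projecting it is a standard step. The main new ingredients are the matching lower bound and the description of the gear in Lemma 4.2.

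Section 2 defines bonds and their circuit inequalities, and decides which of these define facets. Section 3 proves the composition theorem and its optimality. Section 4 treats the gear.

We write $[k]=\{1,\dots,k\}$ and $x(U)=\sum_{v\in U}x_v$. The incidence vector of $S$ is $x^S$, and $\alpha(G,\pi)$ is the maximum $\pi$-weight of a stable set. The inequality $\pi^Tx\le\pi_0$ is denoted by $(\pi,\pi_0)$. A *root* of a valid inequality is a vertex, or the corresponding stable set, at which equality holds. The polytope $STAB(G)$ is full dimensional, and its nonnegativity and maximal clique inequalities define facets [14].

The *gear* $B$ consists of the chordless cycle $(a,d_1,b_1,c,b_2,d_2)$ and two adjacent *hubs* $h_1,h_2$, where $h_i$ is also adjacent to $a,c,b_i,d_i$. Each hub forms a 5-wheel with its neighbours. The *5-wheel inequality* $2x_{h_i}+x(N(h_i))\le2$ defines a facet of the stable set polytope of that wheel.

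## 2. Bonds and circuit inequalities

**Definition 2.1.** A *pattern* consists of a graph $F$ on $[k]$ and disjoint sets $C_L,C_R\subseteq[k]$, where the nodes of $C_L$ are isolated in $F$. Put $C=C_L\cup C_R$. The stable sets of $F$, including $\emptyset$, are the *states*, and $\Omega$ is the set of states. The *order* of the pattern is
$$\delta=|\Omega|-|C|-1 .$$

**Definition 2.2.** Let $L$ and $R$ be disjoint graphs with sets $K_1,\dots,K_k\subseteq V_L$ and $A_1,\dots,A_k\subseteq V_R$, which may overlap. Their *bond* $G=L\oplus R$ is obtained by adding all edges between $K_i$ and $A_i$ for each $i$. It *has the pattern* $(F,C_L,C_R)$ if

- $K_i$ is a clique for $i\in C_L$, and $A_i$ is a clique for $i\in C_R$;
- $A_i$ and $A_j$ are disjoint and completely adjacent for $ij\in E_F$.

The graphs $L$ and $R$, together with their sets, are the *shores*.

**Example 2.1.** Every partition of a graph into two parts is a bond, with one join for each crossing edge. A node cutset $U$ gives a bond by placing $U$ in $R$ and taking its nodes as the sets $A_i$; then $F=G[U]$ and $C_R=[k]$. Some orders are listed below.

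| Composition | $F$ | size of $C$ | $\delta$ |
|---|---|---|---|
| clique cutset | complete | $k$ | 0 |
| substitution, join, amalgam | complete | $k-1$ | 1 |
| cutset inducing a clique minus an edge | complete minus an edge | $k$ | 1 |
| 2-bond with a clique in each join | two isolated nodes | 2 | 1 |
| general 2-bond | two isolated nodes | 0 | 3 |
| 3-clique-bond, stable three-node cutset | three isolated nodes | 3 | 4 |

In general, $\delta\le1$ if and only if $F$ is complete and $|C|\ge k-1$, or $F$ has exactly one nonadjacent pair and $C=[k]$. □

Let $\mathcal D$ consist of the $\delta$ states other than $\emptyset$ and $\{i\}$, $i\in C$. Define $0/1$ functions on $\Omega$ by
$$y_i(J)=1\iff i\in J\quad(i\in C),\qquad z_D(J)=1\iff D\subseteq J\quad(D\in\mathcal D).$$
The inclusion matrix of $\Omega$ is triangular with unit diagonal, so the functions $1,y_i,z_D$ form a basis of $\mathbb R^\Omega$. Hence the points $(y(J),z(J))$ are the vertices of a full dimensional simplex $\Delta$. Denote its barycentric coordinates by $p_J(y,z)$. The inequalities $p_J\ge0$ are the *state inequalities*.

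Let $J$ be a state, and let $S$ and $T$ be stable sets of $L$ and $R$.

- The pair $(S,J)$ is *admissible* if $S$ misses $K_i$ for $i\in J$ and meets $K_i$ for $i\in C_L\setminus J$.
- The pair $(T,J)$ is *admissible* if $T$ misses $A_i$ for $i\notin J$ and meets $A_i$ for $i\in C_R\cap J$.

The *blocks* of the bond are the following convex hulls over the admissible pairs:
$$P_L=\operatorname{conv}\{(x^S,y_{C_R}(J),z(J))\},\qquad P_R=\operatorname{conv}\{(x^T,y_{C_L}(J),z(J))\}.$$
In each block, the omitted components of $y$ are recovered from
$$y_i=1-x(K_i)\quad(i\in C_L),\qquad y_i=x(A_i)\quad(i\in C_R).\tag{1}$$
So both blocks map affinely into $\Delta$, and each vertex has a unique state.

The blocks come from stable set polytopes. As in [5], add to $L$ a clique $\{r_J:J\in\Omega\}$, with $r_J$ adjacent to $\bigcup_{i\in J}K_i$. Require equality in the inequalities of this clique and of the cliques $K_i\cup\{r_J:i\in J\}$, $i\in C_L$. The resulting face is $P_L$, under the substitution $x_{r_J}=p_J$. The construction for $P_R$ is symmetric.

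**Lemma 2.3.** *Let $x=(x_L,x_R)\in\mathbb R^{V_G}$ and define $y$ by (1). Then $x\in STAB(G)$ if and only if some $z\in\mathbb R^{\mathcal D}$ satisfies $(x_L,y_{C_R},z)\in P_L$ and $(x_R,y_{C_L},z)\in P_R$.*

*Proof.* Let $S\cup T$ be stable in $G$, with $S\subseteq V_L$ and $T\subseteq V_R$. Then
$$J=\{i\notin C_L:T\cap A_i\ne\emptyset\}\cup\{i\in C_L:S\cap K_i=\emptyset\}$$
is a state, and $(S,J)$ and $(T,J)$ are admissible. Necessity follows by convexity.

Conversely, write the two points as convex combinations of vertices, with weights $\mu_{S,J}$ and $\mu'_{T,J}$. In both combinations the vertices of state $J$ have total weight $p_J=p_J(y,z)$. If $(S,J)$ and $(T,J)$ are admissible, then $S\cup T$ is stable, because for each $i$ it misses $K_i$ or $A_i$. The weights $\mu_{S,J}\mu'_{T,J}/p_J$, for $p_J>0$, express $x$ as a convex combination of the vectors $x^{S\cup T}$. ∎

Fix finite defining systems of inequalities for the two blocks. After the substitution (1), each of these *block inequalities* reads $\ell(x)+\rho^Tz\le0$, with $\ell$ affine. We call $\rho\in\mathbb R^{\mathcal D}$ its *residue*.

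**Definition 2.4.** A *circuit* is a minimal nonempty set of block inequalities $\ell_j(x)+\rho_j^Tz\le0$ such that $\sum_j\mu_j\rho_j=0$ for some positive numbers $\mu_j$. Its *circuit inequality* is $\sum_j\mu_j\ell_j(x)\le0$.

By minimality, the multipliers are unique up to scaling. By Lemma 2.3, circuit inequalities are valid for $STAB(G)$. The next dimension count, in the spirit of [1], decides which of them define facets.

**Proposition 2.5.** *Let $X_L$ and $X_R$ be faces of $P_L$ and $P_R$ whose vertices have the same nonempty set $\Theta$ of states. Let $\nu$ be the dimension of the space of vectors $\zeta\in\mathbb R^{\mathcal D}$ such that $(0,0,\zeta)$ is parallel to both faces. Consider the vectors $x^{S\cup T}$ for which $(S,J)$ and $(T,J)$ are vertices of $X_L$ and $X_R$ for some $J$. Their affine hull has dimension*
$$\dim X_L+\dim X_R-|\Theta|+1-\nu.\tag{2}$$

*Proof.* Both faces map onto the same face $\Delta_\Theta$ of $\Delta$, of dimension $|\Theta|-1$. Let $W$ be the affine space of pairs in $\operatorname{aff}X_L\times\operatorname{aff}X_R$ with equal images. Then $\dim W=\dim X_L+\dim X_R-|\Theta|+1$.

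A relative interior point of $\Delta_\Theta$ is the image of relative interior points of both faces. Hence $W$ is the affine hull of $W\cap(X_L\times X_R)$. By the proof of Lemma 2.3, this intersection is the convex hull of the pairs of vertices with a common state.

Now project $W$ onto $x$. By (1), a direction of $W$ with zero $x$-part also has zero $y$-part. So the kernel has dimension $\nu$. ∎

Given a circuit, take the faces of the blocks on which its members are tight, and discard the vertices whose state does not occur in both. What remains spans two faces $X_L,X_R$. The sets $S\cup T$ in Proposition 2.5 are exactly the roots of the circuit inequality. Therefore *it defines a facet if and only if these faces are nonempty and (2) equals $|V_G|-1$.*

## 3. Bond composition of polyhedra

The *interior* of a shore is the set of its nodes lying in none of the joined sets. A pattern has the *inheritance property* if every shore $L$ admits a finite list of vectors with the following property: for every bond $L\oplus R$ with this pattern, every facet defining inequality restricts, on the interior of $L$, to a multiple of a listed vector. Any theorem that copies these coefficients from the facets of finitely many graphs built from $L$ alone implies the inheritance property.

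**Theorem 3.1.** *Fix a pattern of order $\delta$.*

*(i) For every bond $G$ with this pattern, $STAB(G)$ is described by the circuit inequalities. Each circuit has at most $\delta+1$ members.*

*(ii) Suppose that $\delta\ge1$. There is a shore $L$ such that, whatever finite defining system is fixed for $P_L$, some bond $L\oplus R$ with this pattern has a facet defining inequality that is not a linear combination of $\delta$ or fewer block inequalities.*

*(iii) The pattern has the inheritance property if and only if $\delta\le1$.*

*The examples in (ii) and (iii) can be chosen with $|K_i|=|A_i|=1$ for all $i\in C$.*

The proof has three steps, one in each subsection.

1. We eliminate $z$, which gives (i) and the positive half of (iii).
2. We build a graph that has prescribed optimal values in all states, and whose optimal stable sets determine its weights.
3. We use this graph to produce facets with $\delta$ arbitrarily prescribed positive integer coefficients in a fixed shore. This gives (ii) and the other half of (iii).

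### 3.1. Elimination of the extra variables

Apply Farkas' lemma to the system in Lemma 2.3. It shows that $x\in STAB(G)$ if and only if $\sum_j\mu_j\ell_j(x)\le0$ for every extreme ray $\mu$ of the cone $\{\mu\ge0:\sum_j\mu_j\rho_j=0\}$. These rays are the nonzero members of minimal support. As the cone has $\delta$ equations, their supports have size at most $\delta+1$. This proves (i).

In particular, every facet defining inequality is a positive multiple of a circuit inequality. Inequalities of $P_R$ have zero coefficients on the interior of $L$. If $\delta\le1$, a circuit either has at most one member from $P_L$, or has all its members from $P_L$. This leaves finitely many possible restrictions up to scaling, independently of $R$. So the inheritance property holds.

For $\delta=1$ we can be more precise. Call a facet defining inequality of a block *proper* if it has a nonzero residue and a root in every state.

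**Corollary 3.2.** *Let $\delta=1$. Suppose that both blocks are full dimensional and have vertices in every state. Then, after the substitution (1), $STAB(G)$ is described by*

- *the inequalities of the two polytopes obtained from $P_L$ and $P_R$ by projecting out $z$;*
- *the sums $\ell(x)+\ell'(x)\le0$, where $\ell(x)+z\le0$ and $\ell'(x)-z\le0$ are proper inequalities of different blocks.*

*Each of these sums defines a facet of $STAB(G)$.*

*Proof.* A facet of a block with no root in state $J$ is defined by $p_J\ge0$, which is valid for both blocks. So, apart from the listed pairs, every circuit of facet defining inequalities consists of inequalities valid for a single block. Its circuit inequality is then valid for the projection of that block.

We have $\dim P_L+\dim P_R=|V_G|+|C|+2$. For a listed pair, $|\Theta|=|C|+2$ and $\nu=0$. Hence (2) equals $|V_G|-1$. ∎

### 3.2. Graphs with prescribed optimal values

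Conforti, Gerards and Pashkovich [5, Fact 2.9] observe that every nonnegative monotone function on the states occurs as an optimal value function. To obtain facets we also need the uniqueness statement (c) below.

**Lemma 3.3.** *Let $g:\Omega\to\mathbb Z_{>0}$ be nondecreasing under inclusion. There are a graph $R^0$, node sets $A_1^0,\dots,A_k^0$, positive weights $\omega$ and an integer $m$ with the following properties.*

*(a) For $ij\in E_F$, the sets $A_i^0$ and $A_j^0$ are disjoint and completely adjacent. Some node lies in no $A_i^0$.*

*(b) For each state $J$, the maximum weight of a stable set missing $\bigcup_{i\notin J}A_i^0$ is $m+g(J)$. Call the maximizers $J$-optimal.*

*(c) If a real weighting $\gamma$ is, for each $J$, constant on the $J$-optimal sets, then $\gamma$ is a multiple of $\omega$.*

*Proof.* Choose a set $M$ with $|M|>\max g$, and put $m=|M|-g(\emptyset)$. The graph has three parts:

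- the stable set $M$, with unit weights;
- a clique $Q$ of nodes $q_{J,X}$ of weight $m$, one for each $J\in\Omega$ and each $X\subseteq M$ with $|X|=g(J)$, where $q_{J,X}$ is adjacent to $M\setminus X$;
- a clique of nodes $u_J$ of weight $g(J)$, one for each $J\in\Omega$, where $u_J$ is adjacent to all of $M$ and to every $q_{I,X}$ with $I\not\subseteq J$.

Let $A_i^0$ consist of the nodes $q_{J,X}$ and $u_J$ with $i\in J$.

(a) Let $ij\in E_F$. No state contains both $i$ and $j$, so the two sets are disjoint. For the same reason, if $i\in I$ and $j\in J$ then $I\not\subseteq J$, so $q_{I,X}$ and $u_J$ are adjacent. The nodes of $M$ lie in no $A_i^0$.

(b) The available nodes are those of $M$ and those labelled by a subset of $J$. A stable set containing $q_{I,X}$ contains in addition either a subset of $X$ or a single node $u_{I'}$. Its weight is therefore at most $m+g(J)$. A stable set missing $Q$ has weight at most $|M|=m+g(\emptyset)$. The value $m+g(J)$ is attained by
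$$\{q_{I,X},u_J\}\ \ (I\subseteq J),\qquad \{q_{J,X}\}\cup X,\qquad\text{and, if }J=\emptyset,\text{ by }M.$$

(c) Comparing $\{q_{J,X},u_J\}$ with $\{q_{\emptyset,X'},u_J\}$ shows that $\gamma$ is constant on $Q$. The sets $\{q_{\emptyset,X}\}\cup X$ then show that all subsets of $M$ of size $g(\emptyset)$ have the same weight. As $0<g(\emptyset)<|M|$, it follows that $\gamma$ has a constant value $\kappa$ on $M$. Comparing these sets with $M$ gives the value $\kappa m$ on $Q$. Finally, comparing $\{q_{J,X},u_J\}$ with $\{q_{J,X}\}\cup X$ gives $\gamma_{u_J}=\kappa g(J)$. ∎

### 3.3. Facets with prescribed coefficients

**Theorem 3.4.** *For every pattern with $\delta\ge1$ there is a shore $L$, with distinct interior nodes $w_D$ $(D\in\mathcal D)$, for which the following holds. For every $\lambda\in\mathbb Z_{>0}^{\mathcal D}$, some bond $G=L\oplus R$ with this pattern has a facet defining inequality with coefficient $\lambda_D$ on each $w_D$ and a nonzero coefficient in the interior of $R$. Moreover, $|K_i|=|A_i|=1$ for $i\in C$.*

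*Proof.* For $D\in\mathcal D$, let $L_D$ consist of an edge $w_Dw'_D$, a clique $\{s_{D,i}:i\in D\}$ completely adjacent to $w_D$, and a clique $\{s'_{D,i}:i\in D\}$ completely adjacent to $w'_D$. Put $K_i^0=\{s_{D,i},s'_{D,i}:D\ni i\}$. Let $L_D^J$ be obtained from $L_D$ by deleting $\bigcup_{i\in J}K_i^0$. Its stability number is $2-z_D(J)$.

The maximum stable sets of $L_D^\emptyset$ are the pairs $\{s_{D,i},s'_{D,j}\}$, $\{s_{D,i},w'_D\}$ and $\{w_D,s'_{D,j}\}$. Those of $L_D^D$ are $\{w_D\}$ and $\{w'_D\}$. Consequently:

$(*)$ a weighting that is, for each $J$, constant on the maximum stable sets of $L_D^J$ takes the same value on all nodes of $L_D$.

Start with the disjoint union of the graphs $L_D$ as $L$. As $R$, start with the graph $R^0$ of Lemma 3.3 for
$$g=1+\sum_{D\in\mathcal D}\lambda_Dz_D.$$
Complete the shores as follows.

- For $i\notin C$, put $K_i=K_i^0$ and $A_i=A_i^0$.
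- For $i\in C$, add to $L$ an edge $t_i^1t_i^2$ on new nodes, with $t_i^1$ completely adjacent to $K_i^0$. Add to $R$ an edge $t_i^3t_i^4$ on new nodes, with $t_i^4$ completely adjacent to $A_i^0$. Put $K_i=\{t_i^2\}$ and $A_i=\{t_i^3\}$.
- For $ij\in E_F$, add the missing edges between $A_i$ and $A_j$.

The bond $G$ has the given pattern, and $L$ does not depend on $\lambda$.

Let $Y$ be the face of $STAB(G)$ on which the three edge inequalities of every path $t_i^1t_i^2t_i^3t_i^4$ are tight. Its stable sets contain $\{t_i^1,t_i^3\}$ or $\{t_i^2,t_i^4\}$ for each $i\in C$. Let $\beta$ equal $\lambda_D$ on $L_D$, $\omega$ on $R^0$, and zero on these paths. Put $\beta_0=m+1+2\sum_D\lambda_D$.

For a stable set $U$ of $Y$, the set $J=\{i:U\cap A_i\neq\emptyset\}$ is a state. Moreover, $U$ misses $K_i^0$ for $i\in J$ and misses $A_i^0$ for $i\notin J$. Hence
$$\beta(U)\le\sum_D\lambda_D(2-z_D(J))+m+g(J)=\beta_0 .$$
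So $Y'=\{x\in Y:\beta^Tx=\beta_0\}$ is a face of $STAB(G)$. It differs from $Y$, which contains the stable set $\{t_i^2,t_i^4:i\in C\}$ of weight zero.

For any state $J$, take the union of

- any maximum stable set of each $L_D^J$;
- any $J$-optimal set of $R^0$;
- the pairs $\{t_i^1,t_i^3\}$ for $i\in C\cap J$ and $\{t_i^2,t_i^4\}$ for $i\in C\setminus J$.

This union misses $K_i^0\cup K_i$ for $i\in J$ and misses $A_i^0\cup A_i$ for $i\notin J$. It is therefore stable, and it lies in $Y'$.

A face is the intersection of the facets containing it. So some facet defining inequality $(\gamma,\gamma_0)$ is tight on $Y'$ but not on all of $Y$. The choices in the union above are independent of one another. By $(*)$ and Lemma 3.3(c), $\gamma$ therefore has a constant value $\mu_D$ on each $L_D$, and equals $\kappa\omega$ on $R^0$ for some $\kappa$.

Put $\eta_i=\gamma(\{t_i^2,t_i^4\})$ and $\theta_i=\gamma(\{t_i^1,t_i^3\})-\eta_i$. For every state $J$,
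$$\gamma_0=\kappa(m+1)+2\sum_D\mu_D+\sum_{i\in C}\eta_i+\sum_{i\in C}\theta_i\,y_i(J)+\sum_D(\kappa\lambda_D-\mu_D)\,z_D(J).$$
The functions $1,y_i,z_D$ are linearly independent, so $\theta_i=0$ and $\mu_D=\kappa\lambda_D$. It follows that
$$\gamma^Tx-\gamma_0=\kappa(\beta^Tx-\beta_0)\qquad\text{for all }x\in Y.$$
Since $(\gamma,\gamma_0)$ is valid and is not tight on all of $Y$, we have $\kappa>0$. Dividing by $\kappa$ gives the required inequality. ∎

We can now finish the proof of Theorem 3.1. Restrict the inequalities of the fixed system for $P_L$ to the coordinates $w_D$. Sets of at most $\delta-1$ of these restrictions span finitely many proper subspaces of $\mathbb R^{\mathcal D}$. Choose $\lambda\in\mathbb Z_{>0}^{\mathcal D}$ outside all of them.

Inequalities of $P_R$ have zero coefficients on the nodes $w_D$, so the facet of Theorem 3.4 needs at least $\delta$ inequalities of $P_L$. It also needs one of $P_R$, because it has a nonzero coefficient in the interior of $R$. This proves (ii).

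If $\delta\ge2$, the vectors $\lambda$ have infinitely many directions, so the inheritance property fails. This completes (iii). ∎

## 4. Geared graphs along arbitrary edges

Let $e=v_1v_2$ be any edge of a graph $H$. Put $V'=V_H\setminus\{v_1,v_2\}$, $K_i=N(v_i)\cap V'$ and $A_i=\{b_i,d_i\}$. The *geared graph* $G=(H,B,e)$ is the bond of $L=H[V']$ and $B$.

Let $H-e$ be obtained by deleting the edge $e$. Let $H^e$ and $H^{ee}$ be obtained by replacing $e$ with a path $v_1tv_2$ and a path $v_1t_1t_2v_2$, respectively. For a vector $\pi$ indexed by the nodes of any of these graphs, or of $H$, put
$$\pi^B(x)=\sum_{v\in V'}\pi_vx_v+\pi_{v_1}x(A_1)+\pi_{v_2}x(A_2).$$

In formulas, the name of a node of $B$ also stands for its variable. We write $h=h_1+h_2$ and $y_i=b_i+d_i$. Define six plus three affine functions:
$$\Phi^+=\{1-h,\ \ 2-2h-a-c\}\cup\{1-h-a+b_i,\ \ 1-h-c+d_i:\ i=1,2\},$$
$$\Phi^-=\{x(V_B)-2,\ \ d_1+a+d_2-1,\ \ b_1+c+b_2-1\}.$$

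**Theorem 4.1.** *Let $e$ be any edge of a graph $H$, and let $G=(H,B,e)$. Up to positive scaling, the facet defining inequalities of $STAB(G)$ are exactly the following, and none is listed twice.*

*(a) The eight nonnegativity, eight triangle and two 5-wheel inequalities of $B$.*

*(b) $\pi^B(x)\le\pi_0$, where $(\pi,\pi_0)$ defines a facet of $STAB(H-e)$ and is not a bound $x_{v_i}\ge0$ or $x_{v_i}\le1$.*

*(c) $\pi^B(x)+\lambda(1-\varphi(x))\le\pi_0$, where $\varphi\in\Phi^+$ and $(\pi,\pi_0)$ defines a facet of $STAB(H^{ee})$, is not an edge inequality, and has $\lambda=\pi_{t_1}>0$.*

*(d) $\pi^B(x)+\lambda(1-y_1-y_2+\varphi(x))\le\pi_0$, where $\varphi\in\Phi^-$ and $(\pi,\pi_0)$ defines a facet of $STAB(H^e)$, is not an edge inequality, and has $\lambda=\pi_t>0$.*

We use the pattern with two isolated nodes, $C_L=\emptyset$ and $C_R=\{1,2\}$. It has order one, and its state inequalities are
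$$z\ge0,\qquad z\ge y_1+y_2-1,\qquad z\le y_1,\qquad z\le y_2.\tag{3}$$
The vertices of $P_L$ are the stable sets of $H-e$, with $y_i=x_{v_i}$ and $z=x_{v_1}x_{v_2}$. The vertices of the other block $P_B$ are the stable sets of $B$, with $z=1$ exactly when the set meets both $A_1$ and $A_2$. Both blocks have vertices in every state. Both are full dimensional, as the empty set, the singletons and one set with $z=1$ show.

### 4.1. The block of the gear

**Lemma 4.2.** *The inequalities (a) describe $STAB(B)$. The block $P_B$ is described by (a), (3) and*
$$z\le\varphi(x)\quad(\varphi\in\Phi^+),\qquad z\ge\varphi(x)\quad(\varphi\in\Phi^-).\tag{4}$$

*Proof.* Validity follows from these facts about a stable set of $B$.

- It has $z=0$ if it contains a hub, or both $a$ and $c$.
- It contains neither $a$ nor $c$ if it contains a hub.
- If it has $z=1$ and contains $a$ or $c$, it is $\{a,b_1,b_2\}$ or $\{c,d_1,d_2\}$. These are the only stable sets with more than two nodes.

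Now let $x$ satisfy (a). Put $\tau_0=\max\{0,h+a+c-1\}$, and call a number $\tau$ *feasible* if
$$\tau_0\le\tau\le\min\{a,\ c,\ 1-h_1-y_1,\ 1-h_2-y_2\}.$$
By (a), $\tau_0$ is feasible. For a feasible $\tau$, put $\sigma=1-h-a-c+\tau$. Regard the stable subsets of $\{a,c,h_1,h_2\}$ as *bins*, with the following nonnegative sizes of total one.

| bin | $\{h_1\}$ | $\{h_2\}$ | $\{a,c\}$ | $\{a\}$ | $\{c\}$ | $\emptyset$ |
|---|---|---|---|---|---|---|
| size | $h_1$ | $h_2$ | $\tau$ | $a-\tau$ | $c-\tau$ | $\sigma$ |
| accepts | $b_2,d_2$ | $b_1,d_1$ | nothing | $b_1,b_2$ | $d_1,d_2$ | all four |

A *packing* of $A_i$ distributes the amounts $b_i$ and $d_i$ among the bins that accept them, without exceeding the sizes. By the supply–demand theorem, a packing exists if
$$b_i\le1-h_i-c,\qquad d_i\le1-h_i-a,\qquad y_i\le1-h_i-\tau.$$
The first two conditions are triangle inequalities, and the third holds because $\tau$ is feasible. Moreover, any partial packing of $A_i$ can be completed along augmenting paths, and this never decreases the load of a bin.

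Take one packing of $A_1$ and one of $A_2$, and view each bin as an interval. Lay out the load of $A_1$ from the left end of the interval, and the load of $A_2$ from either end. There are no edges between $A_1$ and $A_2$, so each point of each interval carries a stable set. This expresses $x$ as a convex combination of stable sets, and proves the first statement.

Call the total weight of the sets meeting both $A_1$ and $A_2$ the *overlap*. A bin of size $s$ with loads $m_1,m_2$ contributes $\min\{m_1,m_2\}$ or $\max\{0,m_1+m_2-s\}$ to it, as we choose. Suppose that $(x,z)$ also satisfies (3) and (4). By convexity, it suffices to find one representation with overlap at most $z$ and one with overlap at least $z$.

*Small overlap.* Take $\tau=\tau_0$. Pack as much as possible of all four amounts together, now sharing the bin sizes. By the max-flow min-cut theorem, the amount $\varepsilon$ left over is the maximum, over $X\subseteq A_1\cup A_2$, of $x(X)$ minus the total size of the bins accepting some node of $X$. This difference is

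- at most $0$, if $X\subseteq A_1$ or $X\subseteq A_2$;
- $b_1+c+b_2-1$, if $X=\{b_1,b_2\}$;
- $d_1+a+d_2-1$, if $X=\{d_1,d_2\}$;
- at most $y_1+y_2-1+\tau_0=\max\{y_1+y_2-1,\ x(V_B)-2\}$ otherwise.

Hence $\varepsilon\le z$. Complete the partial packings of $A_1$ and $A_2$ separately. No load decreases, and the loads grow by $\varepsilon$ in total. So the sum of $\max\{0,m_1+m_2-s\}$ over the bins is at most $\varepsilon$.

*Large overlap.* For $\{i,j\}=\{1,2\}$ put
$$\tau_i=z-1+h+a+c-b_i-d_j,$$
and take $\tau=\max\{\tau_0,\tau_1,\tau_2\}$. The bounds $z\le1-h-c+d_j$ and $z\le1-h-a+b_i$, followed by triangle inequalities, give
$$\tau_i\le a-b_i\le1-h_i-y_i,\qquad \tau_i\le c-d_j\le1-h_j-y_j.$$
So $\tau$ is feasible. We also have $\tau\le1-h-z$. For $\tau_0$ this follows from the first two members of $\Phi^+$, and for $\tau_i$ from $a-b_i\le1-h-z$.

Put $m_a=\min\{a-\tau,b_1,b_2\}$ and $m_c=\min\{c-\tau,d_1,d_2\}$. For each $i$, place an amount $m_a$ of $b_i$ in the bin $\{a\}$ and an amount $m_c$ of $d_i$ in the bin $\{c\}$. Place as much of the remainder as fits in the bin $\emptyset$. After completing both packings, we can obtain an overlap of at least
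$$\min\{y_1,\ y_2,\ \sigma+m_a+m_c\}.$$
The first two terms are at least $z$ by (3). The third equals one of
$$1-h-\tau,\quad 1-h-c+d_i,\quad 1-h-a+b_i,\quad \sigma+y_i,\quad \sigma+b_i+d_j=z+\tau-\tau_i,$$
and each of these is at least $z$. ∎

The roots listed in Appendix A show that all the inequalities (3) and (4) define facets of $P_B$, and that those in (4) have roots in every state. So the proper inequalities of $P_B$ are exactly the nine inequalities (4).

### 4.2. The facets of a geared graph

*Proof of Theorem 4.1.* We first identify the proper inequalities of $P_L$. Each of them has a nonzero coefficient on $V'$. Otherwise it would give a nonzero affine function of $(y,z)$ vanishing at all vertices of $\Delta$.

The graph $H^e$ is the bond of $L$ with the path $v_1tv_2$. The block of this path is a simplex, whose only proper inequality is $y_1+y_2+x_t-z\le1$. By Corollary 3.2, the inequalities $(\pi,\pi_0)$ allowed in (d) correspond bijectively to the proper inequalities of $P_L$ with positive residue, namely
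$$\pi^B(x)+\lambda(1-y_1-y_2+z)\le\pi_0.\tag{5}$$

Similarly, $H^{ee}$ is the bond of $L$ with the path $v_1t_1t_2v_2$. Apply the supply–demand theorem with the four states as bins. It shows that the block of this path is described by (3), $0\le x_{t_i}\le1-y_i$ and $x_{t_1}+x_{t_2}+z\le1$. The last inequality has five linearly independent roots, which cover all states, and it is the only proper one. So the inequalities $(\pi,\pi_0)$ allowed in (c) correspond bijectively to the proper inequalities of $P_L$ with negative residue, namely
$$\pi^B(x)+\lambda(1-z)\le\pi_0.\tag{6}$$

Now apply Corollary 3.2 to $G$. The projections of the blocks are $STAB(H-e)$ and $STAB(B)$. They give (b) and (a), since the bounds $0\le y_i\le1$ follow from (a). Pairing (6) and (5) with (4) gives (c) and (d). Hence the list describes $STAB(G)$, and (c) and (d) define facets.

Consider (a). Every triangle of $B$ contains a hub and is a maximal clique of $G$. For every node $v$ outside the wheel with hub $h_i$, the set $\{h_i,v\}$ is a root of the wheel inequality. So all inequalities (a) define facets.

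Consider (b). Let $X_L$ be the face of $P_L$ defined by $(\pi,\pi_0)$, and let $\Theta$ be its set of states. If $|\Theta|\le2$, the facet of $STAB(H-e)$ lies in one of the hyperplanes
$$x_{v_i}=0,\qquad x_{v_i}=1,\qquad x_{v_1}=x_{v_2},\qquad x_{v_1}+x_{v_2}=1.$$
The first two are excluded in (b), and the last two do not support $STAB(H-e)$. So $|\Theta|\ge3$.

The face $X_R$ of $P_B$ spanned by the states in $\Theta$ is then $P_B$ itself or a facet defined by (3). In both cases $\dim X_R-|\Theta|+1=6$. Also $\dim X_L-\nu\ge|V_H|-1$, because $X_L$ projects along $z$ onto a facet of $STAB(H-e)$. By Proposition 2.5, the roots of (b) span an affine space of dimension at least $|V_H|+5=|V_G|-1$. So (b) defines a facet.

Finally, associate with an inequality $(\gamma,\gamma_0)$ the vector
$$(\gamma_a,\ \gamma_c,\ \gamma_{h_1},\ \gamma_{h_2},\ \gamma_{b_1}-\gamma_{d_1},\ \gamma_{b_2}-\gamma_{d_2}).$$
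It is zero in (b) and nonzero in (a), (c) and (d). The nine functions $\varphi$ give pairwise nonproportional vectors. So an inequality (c) or (d) determines $\varphi$, then $\lambda$, and then $(\pi,\pi_0)$. It differs from the inequalities (a) because it has a nonzero coefficient on $V'$. An inequality (b) also determines $(\pi,\pi_0)$. Thus nothing is listed twice. ∎

### 4.3. Simplicial and nonsimplicial edges

A clique on one side of $e$ is enough to replace $H^{ee}$ with $H$. The passage from $H$ to $H^{ee}$ is Wolsey's edge subdivision [15].

**Proposition 4.3.** *Suppose that $K_1$ is a clique. Then the inequalities (c) are exactly*
$$\pi^B(x)-\lambda\varphi(x)\le\pi_0\qquad(\varphi\in\Phi^+),$$
*where $(\pi,\pi_0)$ defines a facet of $STAB(H)$, is not $x_{v_1}+x_{v_2}\le1$, and has $\lambda=\alpha(H-e,\pi)-\pi_0>0$. Both here and in (d), $\pi_{v_1}=\lambda$.*

*Proof.* Every proper inequality of $P_L$ has a root missing the clique $K_1\cup\{v_1\}$. Otherwise its facet would lie in a hyperplane not involving $z$.

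Let $\pi^Tx-\lambda z\le\pi_0$ be proper, with $\pi\in\mathbb R^{V_H}$ and $\lambda>0$. Adding $v_1$ to a root missing that clique gives $\pi_{v_1}\le\lambda$. Removing $v_1$ from a root with $z=1$ gives $\pi_{v_1}\ge\lambda$. So $\pi_{v_1}=\lambda$, and removing $v_1$ turns every root with $z=1$ into a root with $z=0$. The roots with $z=0$ therefore span an affine space of dimension at least $|V_H|-1$. Thus $(\pi,\pi_0)$ defines a facet of $STAB(H)$. It has a nonzero coefficient on $V'$, and $\alpha(H-e,\pi)=\pi_0+\lambda$.

Conversely, let $(\pi,\pi_0)$ be as in the statement. Then $\pi^Tx-\lambda z\le\pi_0$ is valid for $P_L$ and gains a root with $z=1$, so it defines a facet. It is not among (3), so it is proper.

In (5), the coefficient of $y_1$ is $\pi_{v_1}-\lambda$. Adding $v_1$ to a root missing the clique shows that it is at most zero. Removing $v_1$ from a root of state $\{1\}$ shows that it is at least zero. ∎

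If $e$ is simplicial, then $\pi_{v_1}=\pi_{v_2}=\lambda$, and (c) and (d) become the six geared and three g-lifted inequalities of [10]. In (b), the same argument of adding $v_i$ to a root leaves only the clique inequalities of $K_i\cup A_i$ and facets of $STAB(H)$ with zero coefficients on $v_1,v_2$. This recovers [10, Theorem 3.1].

Without the clique hypothesis, new facets appear.

**Example 4.1.** Let $H[V']$ consist of two disjoint chordless 5-cycles $Z,Z'$ joined by an edge $rr'$. Let $p$ be a neighbour of $r$ in $Z$, and $p'$ a neighbour of $r'$ in $Z'$. Put $K_1=V'\setminus\{p,r,r'\}$ and $K_2=V'\setminus\{r,r',p'\}$. In the states $\emptyset,\{1\},\{2\},\{1,2\}$, the largest admissible subsets of $V'$ have sizes $4,2,2,1$. So
$$x(V')+2y_1+2y_2-z\le4$$
is valid for $P_L$ and has roots in every state.

Consider an equation satisfied by all these roots. The roots of state $\emptyset$ force its coefficients to be constant on $Z$ and on $Z'$. Those of state $\{1,2\}$ force the two constants to agree. One root in each state then determines the remaining coefficients. Hence the inequality is proper, and pairing it with $z\le2-2h-a-c$ gives the facet
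$$x(V')+2x(A_1\cup A_2)+2x_{h_1}+2x_{h_2}+x_a+x_c\le6$$
of $STAB(G)$. Its coefficients on the gear match none of the forms in [10].

For $z=0$, the proper inequality is the sum of $x(Z)+x_{v_1}+x_{v_2}\le2$ and $x(Z')+x_{v_1}+x_{v_2}\le2$. Both are valid for $STAB(H)$, so their sum does not define a facet of it. Thus Proposition 4.3 fails for this edge, and $H$ cannot replace $H^{ee}$ in Theorem 4.1. □

The negative parts of Theorem 3.1 allow the shore $R$ to be any graph compatible with the pattern. They leave room for composition theorems of higher order within restricted classes of graphs.

## A. Lists of roots in the gear

Each row lists nine affinely independent roots in $P_B\subseteq\mathbb R^9$. A word such as $ab_1$ denotes the stable set $\{a,b_1\}$. The remaining inequalities in (3) and (4) follow from two automorphisms of $B$. One exchanges the indices 1 and 2. The other exchanges $a$ with $c$ and each $b_i$ with $d_i$.

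| Inequality | Roots |
|---|---|
| $z\ge0$ | $\emptyset$ and the eight singletons |
| $z\le y_1$ | $\emptyset,\ a,\ c,\ h_1,\ h_2,\ b_1,\ d_1,\ b_1b_2,\ b_1d_2$ |
| $z\ge y_1+y_2-1$ | $b_1,\ d_1,\ b_2,\ d_2,\ ab_1,\ cd_1,\ h_2b_1,\ h_1b_2,\ b_1b_2$ |
| $z\le1-h$ | $h_1,\ h_2,\ h_1b_2,\ h_1d_2,\ h_2b_1,\ h_2d_1,\ b_1b_2,\ ab_1b_2,\ cd_1d_2$ |
| $z\le1-h-a+b_1$ | $h_1,\ h_2,\ a,\ h_1b_2,\ h_1d_2,\ h_2d_1,\ d_1d_2,\ cd_1d_2,\ ab_1b_2$ |
| $z\ge d_1+a+d_2-1$ | $a,\ d_1,\ d_2,\ ac,\ ab_1,\ ab_2,\ h_2d_1,\ h_1d_2,\ d_1d_2$ |
| $z\le2-2h-a-c$ | $h_1,\ h_2,\ h_1b_2,\ h_1d_2,\ h_2b_1,\ h_2d_1,\ ac,\ ab_1b_2,\ cd_1d_2$ |
| $z\ge x(V_B)-2$ | $ac,\ cd_1,\ h_2d_1,\ h_2b_1,\ ab_1,\ ab_2,\ cd_2,\ h_1b_2,\ ab_1b_2$ |

In the first six rows, each nonempty root uses a coordinate, possibly $z$, that no earlier root in its row uses. The same holds in the last two rows, apart from one group of roots in each. In the seventh row, the last three roots form the nonsingular incidence matrix of a triangle on the new coordinates $a,c,z$. In the eighth row, the first five roots form the nonsingular incidence matrix of a 5-cycle.
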